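# Bilevel Network Learning beyond the Parity Barrier via Hierarchically Shared Noise Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

In a nonlinear network, $s$ parents can influence a variable jointly while any $s-1$ of them are independent of it. With independent Gaussian noise, this forces statistical query algorithms of constant tolerance to make of order $p^s$ queries on $p$ variables. We show that the obstacle disappears when the noise has a latent random scale shared along a hierarchy. We consider acyclic additive noise networks with identically distributed noise, bounded Lipschitz mechanisms, bounded in-degree, bounded total influence and a minimum edge strength. The shared scale must either have a positive density on its range $(0,b)$ or, for bounded depth and noise such as the Gaussian, merely be non-atomic. If one scale is shared by all groups, a greedy algorithm recovers the variable-level and group-level graphs exactly from $O(\log p)$ observations in time $O(p^2\log p)$, for every fixed $s$. It needs no faithfulness, genericity, random perturbation or intervention. If the $L$ groups have independent scales and each has at most $d$ parent groups, the time is $O(L^dp^2\log p)$, and of order $L^d$ statistical queries can be necessary. In particular, these networks are learnable in nearly quadratic time under multivariate Student noise, although they are hard under Gaussian noise. The constants are not explicit.

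## 1 Introduction

Variables in biological and social networks come in groups, and one wants to know both which variables interact and which groups do. Fan, Yang, Ma and Wu [9] proposed NNBLNet for this bi-level problem. It fits a neural network to each variable, with one selection layer for groups and another for variables. Their consistency theorem concerns a global minimizer of a nonconvex objective and requires $p=o(\log n)$. It leaves open whether a large nonlinear network can be recovered efficiently, and whether the hierarchy helps.

The obstacle is the parity barrier. Let $\Phi$ be the distribution function of independent continuous inputs. The mechanism
$$h(x)=\sin\Big(2\pi\sum_{k\in S}\Phi(x_k)\Big)\tag{1}$$
is independent of every proper subset of its inputs, so a search that adds one variable at a time cannot start. The known ways around this restrict the mechanisms, perturb the model at random, or use richer data such as trajectories (Appendix A.1).

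We show that the hierarchy itself can remove the barrier. Suppose that higher-level units coordinate their members by modulating the amplitude of their noise. The simplest case is multivariate Student noise, which is used for robust modeling of gene networks [10]. As the amplitude tends to zero, so does the variance of a Lipschitz mechanism. The derivative of this variance with respect to the amplitude is a sum of single-variable effects on the first two moments. Some single variable must therefore be visible, whatever the mechanism. A related derivative argument was used by Arpe and Mossel [3] for Boolean functions. Our contributions are:

- **Visibility of interactions.** When the shared scale varies as in Assumption 3.2, any unexplained variance of a mechanism is revealed by one further noise variable, uniformly over the class (Theorem 3.3).
- **Efficient bi-level recovery.** Given also a minimum edge strength, a greedy algorithm finds both graphs from $O(\log p)$ observations. It knows neither the scales nor the order of the variables. The exponent of its running time does not depend on the in-degree (Theorems 3.5 and 4.1).
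- **The role of each level.** A top-level scale gives $O(p^2)$ statistical queries. With only independent group scales, of order $L^d$ queries can be necessary. With no shared scale and groups of size $m$, of order $L^dm^s$ can be necessary (Theorem 4.2).
- **Unknown groups.** If the group scales are not constant, the labels can be learned as well, at the cost of a factor $L$ in time (Corollary A.1). Dependence on given labels is a limitation raised in [9].

### 1.1 Notation

There are $p\ge2$ variables in $L$ groups, and $C_j\in[L]$ is the group of variable $j$. We observe $n$ independent copies of $X\in\mathbb R^p$ and write $\mathbb P_n$ for their empirical average. The *low-level graph* is a directed acyclic graph with parent sets $S_j$. The ancestors and non-descendants of $j$, both excluding $j$, are $\mathrm{an}(j)$ and $\mathrm{nd}(j)$. The *high-level graph* has an edge $l'\to l$, for $l'\ne l$, when some variable of group $l$ has a parent in group $l'$. It may contain cycles. We write $[y]_M$ for $y$ clipped to $[-M,M]$. Lipschitz constants of multivariate functions refer to the maximum norm.

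## 2 Bi-level Greedy Selection (BiGS)

We use the recursive form of node-wise regression, which is also how the synthetic networks of [9] are generated:
$$X_j=h_j(X_{S_j})+\varepsilon_j,\qquad \varepsilon_j=Z_0\,Z_{C_j}\,\xi_j.\tag{2}$$
The variables $Z_0,Z_1,\dots,Z_L,\xi_1,\dots,\xi_p$ are independent, unobserved, and drawn afresh for each observation. The *top-level scale* $Z_0>0$ has law $\mu_0$, and the *group scales* $Z_l>0$ have law $\mu$. Both are normalized to have second moment one. Each $\xi_j$ has mean zero, variance $\sigma^2$ and an almost everywhere positive density $q$. Put $Z=(Z_0,\dots,Z_L)$, $q_z(x)=q(x/z)/z$ and $F_j=h_j(X_{S_j})$.

We distinguish two cases.

- **Linked case.** The *active law* is $\mu_0$. The law $\mu$ is arbitrary and may be a point mass. The high-level graph is unrestricted, and we set $d=0$ in all formulas.
- **Independent case.** Here $Z_0\equiv1$ and the active law is $\mu$. The high-level graph has in-degree at most $d$.

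BiGS has tuning constants $r,M,c,N,m_0,\nu,M'$, which are fixed in Appendix A.3.3. It uses a finite dictionary $\mathcal G$ of small ReLU networks with values in $[-1,1]$ (Lemma A.4). For $g\in\mathcal G$ define
$$\hat R_j(S,g)=\mathbb P_n\min\{(X_j-g(X_S))^2,M'\},\qquad \hat\sigma^2=\min_{j,g}\hat R_j(\emptyset,g).$$

The algorithm grows a set $A$ of *solved* nodes, initially empty. Each $v\in A$ has an estimated parent set $\hat S_v$, a fitted mechanism $\hat h_v$, and a residual $\hat\varepsilon_v=X_v-\hat h_v(X_{\hat S_v})$. The *anchors* of a group are its first $m_0$ solved nodes. The *anchor groups* are the first $m_0$ groups to acquire a solved node. In both definitions we take all of them if there are fewer than $m_0$. Pooling over anchors stands in for observing the scales.

Each unsolved node $j$ runs one *search* for every set $W$ of at most $d+1$ groups that contains $C_j$. In the linked case it therefore runs a single search. A search holds a set $O$ of open groups, a set $T\subseteq A$ of selected nodes, and two functions $f_1,f_2$ of $\hat\varepsilon_T$. These predict $Y_1=[X_j]_M$ and $Y_2=[X_j^2]_M$. Initially $O=W$, $T=\emptyset$ and $f_1=f_2=0$. BiGS repeatedly applies the first of the following rules that makes a change in some search.

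1. **Open.** Add the anchor groups to $O$. In the independent case, also add every group from which $W$ can be reached along at most $r$ learned high-level edges. Add the anchors of all groups in $O$ to $T$.

2. **Accept.** A set $S\subseteq T\cup\bigcup_{v\in T}\hat S_v$ with $|S|\le s$ *passes* if $\min_g\hat R_j(S,g)\le\hat\sigma^2+\tau^2/2$. Here $s$ and $\tau$ are the in-degree and edge-strength bounds of Section 3. If some set passes, let $\hat S_j$ be a smallest one, let $\hat h_j$ be its minimizing $g$, and add $j$ to $A$.

3. **Select.** For $v\in A\setminus T$, let $T^+$ consist of $T$, $v$ and the anchors of group $C_v$. Suppose that
$$\mathbb P_n\big[(Y_a-f_a(\hat\varepsilon_T))\,g(\hat\varepsilon_{T^+})\big]>c\tag{3}$$
for some such $v$, some $a\in\{1,2\}$ and some $g\in\mathcal G$. Then replace $(O,T,f_a)$ by $(O\cup\{C_v\},T^+,[f_a+cg]_M)$.

When $A=[p]$, BiGS returns the sets $\hat S_j$ and the high-level graph they induce. It reports failure if no rule applies before then, or if a search attempts Select more than $N$ times. In the independent case it also reports failure if a group acquires more than $d$ parent groups.

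## 3 Statistical Properties

### 3.1 Visibility of Interactions

**Assumption 3.1** (Sparse and stable mechanisms). *For all $j$, $|S_j|\le s$ and $|h_j|\le1$. There is a nonnegative matrix $B$, with $B_{jk}=0$ for $k\notin S_j$, such that*
$$|h_j(x)-h_j(x')|\le\sum_kB_{jk}|x_k-x'_k|,$$
*and every row sum of $(I-B)^{-1}$ is at most $\Lambda$.*

The last condition bounds the total influence on each node. It holds at any depth if the row sums of $B$ are at most $1-1/\Lambda$. At bounded depth it holds, for some $\Lambda$, under any fixed bound on the Lipschitz constants.

**Assumption 3.2** (The scale varies). *One of the following holds.*

*(W) The active law has a density that is positive almost everywhere on $(0,b)$ and zero elsewhere, for some $b\le\infty$.*

*(N) The support of the active law has a limit point in $(0,\infty)$. Directed paths in the low-level graph have at most $D$ edges. The map $z\mapsto q_z$ is real-analytic from $(0,\infty)$ into $L^1(\mathbb R)$.*

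Condition (W) asks for a wide range of scales and allows any depth. Condition (N) allows every non-atomic scale law, however narrow. Its analyticity requirement holds for Gaussian and Laplace densities.

The *class parameters* are $s,\Lambda,\tau,q,\mu_0,\mu$, together with $d$ and $D$ where they apply. Constants depend only on these. They do not depend on $p$, $L$, the group sizes or the mechanisms. For $T\subseteq[p]$ and a set $O\subseteq[L]$ containing the groups of all nodes of $T$, let $\mathcal F_{T,O}$ be the $\sigma$-field generated by $Z_0$, $(Z_l)_{l\in O}$ and $(\xi_v)_{v\in T}$.

**Theorem 3.3** (Visibility). *Under Assumptions 3.1 and 3.2, for every $\tau>0$ there are constants $r\ge1$ and $\gamma>0$ with the following property. Let $U$ be the set of ancestors of $j$ within distance $r$, and let $\mathcal F=\mathcal F_{T,O}$. In the independent case, suppose that $O$ contains every group that meets $U$. If $\mathbb E\operatorname{Var}(F_j\mid\mathcal F)\ge\tau^2$, then for some $u\in U\setminus T$ and $a\in\{1,2\}$,*
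$$\mathbb E\big(\mathbb E[F_j^a\mid\mathcal F,\xi_u]-\mathbb E[F_j^a\mid\mathcal F]\big)^2\ge\gamma.\tag{4}$$

The constant $\gamma$ does not depend on the sizes of $T$ and $O$. This allows a greedy search to use a fixed threshold.

### 3.2 Bi-level Selection Consistency

**Assumption 3.4** (Edge strength). *For every edge $k\to j$ and every $R\subseteq\mathrm{nd}(j)\setminus\{k\}$ with at most $s$ elements outside $\mathrm{an}(j)$,*
$$\mathbb E\operatorname{Var}(F_j\mid Z,X_R)\ge\tau^2.$$

This says that no parent can be replaced by other variables. It does not require a parent to have any effect in the absence of the other parents, and (1) satisfies it. It also permits hubs with arbitrarily many children.

**Theorem 3.5** (Bi-level selection consistency). *Under Assumptions 3.1, 3.2 and 3.4, there are tuning constants and a constant $C$ such that the following holds for all $\delta\in(0,1)$. If $n\ge C\log(p/\delta)$, then with probability at least $1-\delta$, BiGS returns the low-level and high-level graphs exactly, including all edge directions.*

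Thus there are no false positives or false negatives at either level, uniformly over the class, even when $p$ is exponential in $n$.

## 4 Computation

Time is counted in arithmetic operations. A *statistical query* of tolerance $\eta$ submits a function $\psi:\mathbb R^p\to[-1,1]$ and receives an arbitrary number within $\eta$ of $\mathbb E\psi(X)$ [19].

**Theorem 4.1** (Running time). *With the tuning of Theorem 3.5, BiGS runs in time $Cnp^2$ in the linked case and $Cnp^2L^d$ in the independent case. Under the assumptions of that theorem, it also recovers both graphs from $Cp^2$, respectively $Cp^2L^d$, statistical queries of tolerance $1/C$.*

The next result shows what happens when the levels of the hierarchy are removed.

**Theorem 4.2** (Lower bounds). *Let $q$ be bounded and unimodal, let $Z_0\equiv1$, and suppose that $\chi=2\|q\|_\infty\mathbb E(1/Z_1)<\infty$. Let all groups have size $m>s$, and let $0\le d\le\min(s,L-1)$. Define $\mathcal N$ in either of two settings:*

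*(a) $Z_l\equiv1$ for all $l$, and $\mathcal N=\binom{L-1}{d}m^d\binom{m-1}{s-d}$;*

*(b) $d\ge1$, with no further condition on $\mu$, and $\mathcal N=\binom{L-1}{d}$.*

*There are $\Lambda,\tau>0$, depending only on $s,q,\mu$, with the following property. Consider the networks of depth one and high-level in-degree at most $d$ that satisfy Assumptions 3.1 and 3.4. If an algorithm recovers the low-level graph of each of them with probability at least $1/2$ from $Q$ queries of tolerance $\eta$, then*
$$Q\ge\frac{\eta^2}{\chi}\Big(\frac{\mathcal N}{2}-1\Big).$$

For fixed class parameters and constant tolerance, the query counts are as follows.

| Shared scales | Lower bound | Upper bound from BiGS |
|---|---|---|
| None | $\Omega(L^dm^s)$ | not applicable |
| Independent group scales | $\Omega(L^d)$ | $O(L^dp^2)$ |
| A top-level scale | none claimed | $O(p^2)$ |

Group scales remove the exhaustive search over variables. A top-level scale also removes the exhaustive search over groups.

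## 5 Examples

**Gaussian and Student noise.** Take one group, $Z_1\equiv1$ and Gaussian $q$. If $Z_0\equiv1$, the noise is independent Gaussian, and Theorem 4.2(a) gives a lower bound of order $p^s$. If $Z_0^{-2}$ is proportional to a chi-squared variable with more than two degrees of freedom, the noise is multivariate Student and (W) holds. Every network satisfying Assumptions 3.1 and 3.4 is then recovered in time $O(p^2\log p)$.

**Arbitrarily weak coordination.** With Gaussian $q$ and bounded depth, let $Z_0$ be proportional to a uniform variable on $[1,1+\theta]$. The problem is hard for $\theta=0$. It is solvable in time $O(p^2\log p)$ for every fixed $\theta>0$.

**Continuity and the second moment are both used.** Let $q$ be Gaussian and let $j$ have $s\ge2$ parents, all of them roots with zero mechanism. The discontinuous mechanism $\prod_k\operatorname{sign}(x_k)$ is independent of the scales together with any $s-1$ inputs, so (4) fails for $T=\emptyset$. For $\prod_k\tanh(x_k)$ we have $\mathbb E[F_j\mid Z,\xi_u]=0$, so the first parent is visible only through $a=2$.

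## 6 Discussion

A latent common factor is usually treated as a nuisance in network estimation. When it acts on the noise amplitude, it is also a computational resource. A Lipschitz mechanism can hide its inputs at one noise level, but under our assumptions it cannot hide them across the whole range of levels. Each level of the hierarchy that carries such a factor removes one level of exhaustive search.

### 6.1 Limitation

The constants come partly from compactness and may be very large, so BiGS is a theoretical algorithm. Its tuning depends on the class parameters. We treat the recursive model (2) with a common noise law. We do not analyze the undirected regressions or the proximal gradient training of [9]. The lower bounds concern statistical query algorithms only. We do not know whether narrow scale laws suffice at unbounded depth.

# A Appendix

## A.1 Related Works

Equal noise variances identify the order of a linear Gaussian network [21]. Gao, Ding and Aragam [14] extended this to nonparametric mechanisms, and our Accept rule uses their principle. Their regressions can involve almost all variables, so their sample bound suffers from the dimension. Gao and Aragam [13] obtain efficient forward searches under a condition on the distribution that makes greedy steps succeed. Hourican et al. [16] study how one-at-a-time screening loses parity-type edges. For discrete Markov random fields, greedy selection controlled by a potential appears in [5, 15], with a time exponent that grows with the interaction order. A statistical query lower bound is given in [6], and [12] avoids the barrier by observing dynamics.

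For a single sparse function, the cost of such searches is measured by the leap [1]. Random perturbations of the input law remove this cost with high probability over the perturbation [18, 7, 8]. Mixed input laws help in learning parities [2].

The closest earlier work is that of Arpe and Mossel [3]. They learn every Boolean function of $s$ bits from $s$ product distributions with different biases, and they mention mixtures as a possible source of such data. They differentiate an expectation in the bias, use the degenerate endpoint, and find one variable at a time as in [20]. Our proof builds on that idea. Their argument relies on Boolean values and on polynomials of degree at most $s$. Here the mechanisms form an infinite-dimensional class, and the inputs are dependent, with an unbounded number of ancestors. The graph that generates the inputs must also be learned.

The Select rule is a form of stagewise regression [11]. Theorem 4.2 uses the orthogonality method of [4]. Grouping variables by the dependence of their magnitudes goes back at least to [17].

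## A.2 Extension to Unknown Groups

**Corollary A.1.** *Suppose that the assumptions of Theorem 3.5 hold, that $\mu$ is not a point mass, and that the labels are not given. For $n\ge C\log(p/\delta)$, a variant of BiGS recovers the partition and both graphs in time $Cnp^2L^{d+1}$, with probability at least $1-\delta$.*

The proof is in Appendix A.4.3.

## A.3 Proof of Statistical Properties

### A.3.1 Supporting Lemmas

**Lemma A.2.** *As a function of the noise vector, $F_j$ satisfies*
$$|F_j(e)-F_j(e')|\le\sum_uw_u|e_u-e'_u|,$$
*where $w_u=0$ for $u\notin\mathrm{an}(j)$ and $\sum_uw_u\le\Lambda$. The ancestors at distance greater than $r$ have total weight at most $\Lambda(1-1/\Lambda)^r$.*

*Proof.* Let $x,x'$ solve (2) with noise vectors $e,e'$. Coordinatewise, $|x-x'|\le B|x-x'|+|e-e'|$. Since $B$ is nonnegative and nilpotent, we may take $w_u=\sum_{i\ge1}(B^i)_{ju}$. The vector $y=(I-B)^{-1}\mathbf 1$ has entries in $[1,\Lambda]$, so $By=y-\mathbf 1\le(1-1/\Lambda)y$. The weight beyond distance $r$ is at most $\sum_{i>r}(B^i\mathbf 1)_j=(B^{r+1}y)_j$. ∎

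**Lemma A.3.** *For all $H,\eta>0$ there is $\eta'>0$ such that every $H$-Lipschitz $g:\mathbb R\to[-1,1]$ with $|\int xg'(x)q(x)\,dx|\ge\eta$ has $\operatorname{Var}g(\xi_1)\ge\eta'$.*

*Proof.* Otherwise take such functions $g_i$ with variances tending to zero. A subsequence converges locally uniformly. Its limit is continuous and has variance zero, so it is constant, because $q>0$ almost everywhere. The derivatives $g_i'$ are uniformly bounded, so along the subsequence they converge to zero weak-$*$ in $L^\infty$. This is a contradiction, since $xq(x)$ is integrable. ∎

**Lemma A.4** (Dictionary). *For $k\ge0$ and $\nu>0$, let $\mathcal L_k$ be the set of $2\Lambda$-Lipschitz functions $\mathbb R^k\to[-1,1]$. There is a finite set $\mathcal G_k\subseteq\mathcal L_k$ of ReLU networks with the following property. For each $g\in\mathcal L_k$, some $\tilde g\in\mathcal G_k$ satisfies $\mathbb E|g(V)-\tilde g(V)|\le\nu$ for every random vector $V$ with $\max_i\mathbb E|V_i|\le1+\sigma$.*

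*Proof.* By Markov's inequality, a fixed box contains every such $V$ with probability at least $1-\nu/4$. Take a fine grid $\{x_i\}$ in this box, and round $g(x_i)$ to a value $y_i$ in a fine grid of $[-1,1]$. The function
$$\tilde g(x)=\big[\min_i(y_i+2\Lambda\|x-x_i\|_\infty)\big]_1$$
is within $\nu/2$ of $g$ on the box. It is built from affine functions by maxima and minima, so it is a ReLU network. There are finitely many such functions. ∎

Call $(T,O)$ *anchored* if $O$ contains the anchor groups and $T$ contains the anchors of every group in $O$.

**Lemma A.5** (Pooling). *Suppose that $\mathrm{an}(j)\subseteq A$ and that $(T,O)$ is anchored. For $a\in\{1,2\}$ there is $\hat H\in\mathcal L_{|T|}$ such that*
$$\mathbb E\big|\hat H(\varepsilon_T)-\mathbb E[F_j^a\mid\mathcal F_{T,O}]\big|\le2\Lambda\sigma/\sqrt{m_0}.$$

*Proof.* Put $\kappa_1=\mathbb E|\xi_1|$ and $\kappa_0=\mathbb E|Z_1\xi_1|$. Define $H(e_T,(y_l)_{l\in O},y_0)=\mathbb E F_j(V)^a$, where
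$$V_u=\begin{cases}e_u,&u\in T,\\ y_{C_u}\xi_u/\kappa_1,&u\notin T,\ C_u\in O,\\ y_0Z_{C_u}\xi_u/\kappa_0,&C_u\notin O.\end{cases}$$
By independence, $\mathbb E[F_j^a\mid\mathcal F_{T,O}]$ is the value of $H$ at $e_T=\varepsilon_T$, $y_l=\kappa_1Z_0Z_l$ and $y_0=\kappa_0Z_0$.

Each $V_u$ is one argument of $H$ times a factor of mean absolute value one. If that argument changes by $\theta_u$, then Lemma A.2 shows that $H$ changes by at most
$$2\sum_uw_u|\theta_u|.\tag{5}$$

If a group $l\in O$ has $m_0$ anchors, estimate $y_l$ by the average of $|\varepsilon_v|$ over them. Otherwise all its solved nodes lie in $T$, and $H$ does not depend on $y_l$.

If there are $m_0$ anchor groups, estimate $y_0$ by the average of $|\varepsilon_v|$ over their first solved nodes. Otherwise every group with a solved node lies in $O$, and $H$ does not depend on $y_0$.

Each estimate is a $1$-Lipschitz function of $\varepsilon_T$. It equals a scale of mean at most one times an independent average of $m_0$ i.i.d. variables of variance at most $\sigma^2$. Its mean absolute error is therefore at most $\sigma/\sqrt{m_0}$. Substitute the estimates into $H$ to define $\hat H$. Both claims follow from (5). ∎

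### A.3.2 Proof of Theorem 3.3

Put $\rho=\tau^2/(24\sigma)$. Under (W), choose $r\ge1$ with $\Lambda(1-1/\Lambda)^r\le\rho$. Under (N), take $r=\max(D,1)$, so that $U=\mathrm{an}(j)$. We may assume $s\ge1$, and $|U|\le K:=s+\dots+s^r$.

We use only the following properties of $F=F_j$. It is bounded by one, it has Lipschitz weights with $\sum_uw_u\le\Lambda$, and $\sum_{u\notin U}w_u\le\rho$. Under (N) the last sum is zero.

**Step 1: a path that shrinks the unselected noise.** Let $\omega=(Z_0,(Z_l)_{l\in O},(\xi_v)_{v\in T})$, which generates $\mathcal F$. For $t\in(0,1]$, obtain $\omega^t$ from $\omega$ as follows.

- In the linked case, multiply $Z_0$ by $t$. In the independent case, multiply $Z_l$ by $t$ for every group $l$ that meets $U$.
- In both cases, divide $\xi_v$ by $t$ for every $v\in U\cap T$.

Leave the variables outside $\omega$ unchanged, and let $\varepsilon^t$ be the resulting noise vector. There is a fixed set $P$, with $P\cap U=U\setminus T$, such that $\varepsilon^t_u=t\varepsilon_u$ for $u\in P$ and $\varepsilon^t_u=\varepsilon_u$ otherwise. This formula also defines $\varepsilon^0$. Put
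$$I_t=\sum_{u\in U\setminus T}\sum_{a=1}^2\operatorname{Var}\big(\mathbb E[F(\varepsilon^t)^a\mid\mathcal F,\xi_u]\,\big|\,\mathcal F\big).$$
The integrated variables are unchanged, so $I_t=I(\omega^t)$ for one function $I$ with $0\le I\le2K$. It suffices to bound $\mathbb EI_1$ below by a positive constant, since it is a sum of at most $2K$ terms of the form (4).

**Step 2: visibility along the path.** We show that there is a constant $\gamma_0>0$ such that
$$\int_0^1\mathbb EI_t\,dt\ge\gamma_0.\tag{6}$$

Let $V(t)=\mathbb E\operatorname{Var}(F(\varepsilon^t)\mid\mathcal F)$. Mollifying $F$ preserves its bound and its weights, and it approximates $F$ uniformly. Both $V(1)$ and the integral in (6) are continuous under uniform convergence. It is therefore enough to prove (6) for smooth $F$ with $V(1)\ge3\tau^2/4$.

The vector $\varepsilon^0_U$ is $\mathcal F$-measurable. Comparing $F(\varepsilon^0)$ with $F(\varepsilon^0_U,0)$ and using $\mathbb E|\varepsilon_u|\le\sigma$ gives $V(0)\le2\sigma\rho$. Define
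$$J_{u,a}(t)=\mathbb E[\varepsilon_u\,\partial_u(F^a)(\varepsilon^t)\mid\mathcal F].$$
Then $\mathbb E|J_{u,a}(t)|\le a\sigma w_u$, and dominated convergence gives
$$V'(t)=\sum_{u\in P}\mathbb E\big[J_{u,2}(t)-2\,\mathbb E[F(\varepsilon^t)\mid\mathcal F]\,J_{u,1}(t)\big].$$
The terms with $u\notin U$ contribute at most $4\sigma\rho$. Integrating, we obtain
$$\tfrac34\tau^2\le6\sigma\rho+2\sum_{u\in U\setminus T}\sum_{a=1}^2\int_0^1\mathbb E|J_{u,a}(t)|\,dt.$$
Hence some $J=J_{u,a}$ with $u\in U\setminus T$ satisfies $\int_0^1\mathbb E|J(t)|\,dt\ge\alpha:=\tau^2/(8K)$.

Let $g_t(x)=\mathbb E[F(\varepsilon^t)^a\mid\mathcal F,\xi_u=x]$ and $\bar Z=\mathbb E[Z_0Z_{C_u}\mid\mathcal F]$, so that $\mathbb E\bar Z^2\le1$. The chain rule gives
$$|g_t'|\le2\Lambda\bar Z,\qquad\int xg_t'(x)q(x)\,dx=tJ(t),\qquad|J(t)|\le2\Lambda\sigma\bar Z.$$

Now take $t$ uniform on $(0,1)$ and independent of everything else. Put $\beta=\alpha^2/(48\Lambda^2\sigma^2)$. By the Paley–Zygmund inequality, $|J(t)|\ge\alpha/2$ with probability at least $3\beta$. Each of the events $\{t<\beta\}$ and $\{\bar Z>\beta^{-1/2}\}$ has probability at most $\beta$. So with probability at least $\beta$, Lemma A.3 applies to $g_t$ with $H=2\Lambda\beta^{-1/2}$ and $\eta=\alpha\beta/2$. On that event $I_t\ge\eta'$. This proves (6) with $\gamma_0=\beta\eta'$.

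**Step 3: transfer to the observed law under (W).** Let $\zeta$ have the active law. For $t\le1$, the law of $t\zeta$ is absolutely continuous with respect to that of $\zeta$. Likewise, the law of $\xi_v/t$ is absolutely continuous with respect to that of $\xi_v$.

With $t$ uniform, the law of $\omega^t$ therefore has a density $\mathcal D$ with respect to that of $\omega$. The distribution of $\mathcal D(\omega)$ depends only on the number of scales multiplied and the number of variables $\xi_v$ divided. Both numbers are at most $K$, so only finitely many distributions occur. Choose a constant $H_0$ with $\mathbb E[\mathcal D\,1\{\mathcal D>H_0\}]\le\gamma_0/(4K)$ for all of them. By (6),
$$\gamma_0\le\mathbb E[I(\omega)\mathcal D(\omega)]\le H_0\,\mathbb EI_1+\gamma_0/2.$$
Thus $\mathbb EI_1\ge\gamma_0/(2H_0)$.

**Step 4: transfer to the observed law under (N).** Now $F$ depends only on $\varepsilon_U$. The quantities $V(1)$ and $\mathbb EI_1$ are determined by $F$ and a finite pattern. The pattern records how $U$ splits into groups, which of these groups lie in $O$, and which nodes of $U$ lie in $T$.

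Suppose that there is no uniform lower bound on $\mathbb EI_1$. Fix a pattern along a sequence of counterexamples, and pass to a subsequence on which the weights converge and the functions converge locally uniformly. By bounded convergence, the limit $F$ has $V(1)\ge\tau^2$ and $\mathbb EI_1=0$. It satisfies the hypotheses of Step 2.

For the groups meeting $U\setminus T$, put $(\lambda_l,\tilde Z_l)=(Z_0Z_l,1)$ if $l\in O$, and $(\lambda_l,\tilde Z_l)=(Z_0,Z_l)$ otherwise. For $e\in\mathbb R^{U\cap T}$ and $y\in\mathbb R^{U\setminus T}$, define
$$G_{e,a}(y)=\mathbb E\,F\big(e,(\tilde Z_{C_v}y_v)_{v\in U\setminus T}\big)^a.$$
For a deterministic positive vector $z$, let the $y_v$ be independent with densities $q_{z_{C_v}}$, and put
$$i(e,z)=\sum_{u\in U\setminus T}\sum_{a=1}^2\operatorname{Var}\mathbb E[G_{e,a}(y)\mid y_u].$$
Then $I_t=i(\varepsilon_{U\cap T},t\lambda)$.

Writing squared expectations with independent copies expresses each variance as a difference of two integrals. Each integrates a bounded function that does not involve $z$ against a product of densities $q_{z_l}$. By (N), $i(e,\cdot)$ is therefore real-analytic.

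Given $Z$, the vector $\varepsilon_{U\cap T}$ has an almost everywhere positive density. Since $\mathbb EI_1=0$, for almost every $e$ the continuous function $i(e,\cdot)$ vanishes on the support of $\lambda$.

- In the independent case, this support is a power of the support of $\mu$. The identity theorem, applied one coordinate at a time, gives $i(e,\cdot)\equiv0$.
- In the linked case, $\lambda=Z_0\lambda^\circ$ with $\lambda^\circ$ independent of $Z_0$. For each $\lambda^\circ$ in its support, the analytic function $x\mapsto i(e,x\lambda^\circ)$ vanishes on the support of $\mu_0$. It therefore vanishes for all $x>0$.

In both cases $I_t=0$ almost surely for every $t$. This contradicts (6). ∎

### A.3.3 Proof of Theorem 3.5

**Tuning.** Take $r$ and $\gamma$ from Theorem 3.3, and put $c=\gamma/8$. Choose the remaining constants in the following order.

1. Choose $M\ge1$ with $\mathbb E[(1+|\varepsilon_1|)^2\,1\{(1+|\varepsilon_1|)^2>M\}]\le c$.
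2. Put $N=\lceil4M^2/c^2\rceil$, and choose $m_0$ with $4M\Lambda\sigma/\sqrt{m_0}\le c$.
3. Put $k_0=s+(m_0+1)\big((d+1)^{r+1}+m_0+N+1\big)$. This bounds the size of every set $T^+$ that BiGS considers.
4. Choose $0<\nu<\min(\tau^2/12,\,c/4)$ so small that
$$\nu+2M\nu+(2\Lambda cN+4\Lambda M)\,k_0\sqrt{6\nu}<c.\tag{7}$$
5. Let $\mathcal G=\bigcup_{k\le k_0}\mathcal G_k$, as in Lemma A.4. Choose $M'$ with $\mathbb E[(2+|\varepsilon_1|)^2\,1\{(2+|\varepsilon_1|)^2>M'\}]\le\nu$.

Every function that BiGS can average is bounded by a constant. It is specified by a bounded number of node indices and dictionary elements, so there are at most $Cp^C$ such functions. By Hoeffding's inequality and a union bound, for $n\ge C\log(p/\delta)$ all their empirical averages are within $\nu$ of their expectations with probability at least $1-\delta$.

We work on this event. All expectations below are over a fresh observation, with the algorithm's choices held fixed.

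**Step 1: every acceptance is correct.** We prove by induction that $A$ contains the parents of its members, and that
$$\hat S_v=S_v,\qquad\mathbb E(\hat\varepsilon_v-\varepsilon_v)^2\le6\nu\qquad(v\in A).\tag{8}$$

If $j\notin A$, the induction hypothesis gives $A\subseteq\mathrm{nd}(j)$. The variable $\xi_j$ is centered and independent of $(Z,X_{\mathrm{nd}(j)})$. Hence for $S\subseteq A$,
$$\mathbb E(X_j-g(X_S))^2=\sigma^2+\mathbb E(F_j-g(X_S))^2.$$
The estimate $\hat R_j(S,g)$ is within $2\nu$ of this quantity. Let $|S|\le s$.

- If $S\supseteq S_j$, Lemma A.4 gives $\min_g\hat R_j(S,g)\le\sigma^2+4\nu$.
- If $S\not\supseteq S_j$, Assumption 3.4 gives $\min_g\hat R_j(S,g)\ge\sigma^2+\tau^2-2\nu$.

The graph has a root, so $\sigma^2-2\nu\le\hat\sigma^2\le\sigma^2+4\nu$. Since $6\nu<\tau^2/2$, a candidate set passes exactly when it contains $S_j$. A smallest passing set is thus $S_j$, and the fitted function has $\mathbb E(F_j-\hat h_j(X_{S_j}))^2\le6\nu$. This proves (8). In particular, the failure caused by too many parent groups cannot occur.

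**Step 2: each search selects at most $N$ times.** If (3) holds, the corresponding expectation exceeds $c-\nu$. Clipping a prediction to $[-M,M]$ cannot increase its distance from $Y_a$. The update therefore lowers $\mathbb E(Y_a-f_a(\hat\varepsilon_T))^2$ by at least
$$2c(c-\nu)-c^2\ge c^2/2.$$
The sum of the two risks starts at no more than $2M^2$, so there are at most $N$ updates. Each $f_a$ is consequently $2\Lambda cN$-Lipschitz.

**Step 3: the algorithm cannot stall.** Suppose that $A\ne[p]$ and no rule applies. Choose an unsolved $j$ whose ancestors are all solved. In the linked case, take its only search. In the independent case, take the search in which $W$ consists of $C_j$ and its parent groups.

Since Open makes no change, $(T,O)$ is anchored. In the independent case $O$ also contains all groups meeting $U$, because all edges into ancestors of $j$ have been learned. Write $\mathcal F=\mathcal F_{T,O}$.

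Since Accept does not apply, some parent $k$ of $j$ lies outside $T\cup\bigcup_{v\in T}S_v$. For $v\in T\cap\mathrm{an}(j)$, the variable $\xi_v$ is then a function of $Z$ and $X_{\mathrm{an}(j)\setminus\{k\}}$. The remaining $\xi_v$ with $v\in T$ are independent of $(Z,\xi_{\mathrm{an}(j)})$. Thus
$$\mathbb E\operatorname{Var}(F_j\mid\mathcal F)\ge\mathbb E\operatorname{Var}(F_j\mid Z,\xi_{T\cap\mathrm{an}(j)})\ge\mathbb E\operatorname{Var}(F_j\mid Z,X_{\mathrm{an}(j)\setminus\{k\}})\ge\tau^2.$$

Take $u$ and $a$ from Theorem 3.3. Then $u\in A\setminus T$. Let $T^+$ be the set that Select considers for $u$, and put
$$\mathcal F^+=\mathcal F_{T^+,O\cup\{C_u\}},\qquad\Delta=\mathbb E[F_j^a\mid\mathcal F^+]-\mathbb E[F_j^a\mid\mathcal F].$$
We have $|\Delta|\le2$ and $\mathbb E[\Delta\mid\mathcal F]=0$. By (4) and Jensen's inequality, $\mathbb E[F_j^a\Delta]=\mathbb E\Delta^2\ge\gamma$.

The variable $\xi_j$ is independent of $(Z,\xi_A)$, so $\mathbb E[\varepsilon_j\Delta]=\mathbb E[F_j\varepsilon_j\Delta]=0$. Since $C_j\in O$, we also have
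$$\mathbb E[\varepsilon_j^2\Delta]=\sigma^2\,\mathbb E[Z_0^2Z_{C_j}^2\Delta]=0.$$
Finally, $f_a(\varepsilon_T)$ is $\mathcal F$-measurable. Together these facts give $\mathbb E[(X_j^a-f_a(\varepsilon_T))\Delta]\ge\gamma=8c$. By the choice of $M$,
$$\mathbb E\big[(Y_a-f_a(\varepsilon_T))\,\Delta/2\big]\ge3c.$$

Apply Lemma A.5 to both conditional expectations in $\Delta$. It yields $g^*\in\mathcal L_{|T^+|}$ with $\mathbb E|g^*(\varepsilon_{T^+})-\Delta/2|\le2\Lambda\sigma/\sqrt{m_0}$. As $|Y_a-f_a|\le2M$, the choice of $m_0$ gives
$$\mathbb E\big[(Y_a-f_a(\varepsilon_T))\,g^*(\varepsilon_{T^+})\big]\ge2c.$$

We now make three replacements.

- Replacing $g^*$ by a suitable $g\in\mathcal G$ costs at most $2M\nu$.
- For fixed $Y_a$, the product $(Y_a-f_a)g$ is $(2\Lambda cN+4\Lambda M)$-Lipschitz in the residuals. By (8), replacing $\varepsilon$ by $\hat\varepsilon$ costs at most this constant times $k_0\sqrt{6\nu}$.
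- Replacing $\mathbb E$ by $\mathbb P_n$ costs at most $\nu$.

By (7), inequality (3) holds. So Select applies, a contradiction.

Each rule can make only finitely many changes. BiGS therefore ends with $A=[p]$, and (8) shows that both graphs are exact. ∎

## A.4 Computation

### A.4.1 Proof of Theorem 4.1

There are at most $pL^d$ searches. Each changes its state a bounded number of times, since $O$ and $T$ only grow and have bounded size.

The Accept test needs to be evaluated only once per state. The Select test for a node $v$ depends on the state and on the anchors of $C_v$, which change at most $m_0$ times. We repeat it only after one of these changes, so each search tests each $v$ a bounded number of times. The Open rule is rechecked at constant cost after each of the at most $p$ acceptances.

Each test uses a bounded number of averages, and each average takes time $O(n)$. A search thus uses $O(p)$ averages and time $O(np)$. Computing $\hat\sigma^2$ takes a further $O(p)$ averages.

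The proof of Theorem 3.5 uses only that the averages are accurate to within $\nu$. After rescaling by a constant, they can be replaced by statistical queries. ∎

### A.4.2 Proof of Theorem 4.2

**The hard family.** Let $\Phi$ be the distribution function of $\varepsilon_1$, which is $(\chi/2)$-Lipschitz. Fix a node $j$ in group 1, and let all other nodes be roots with zero mechanism. Give $j$ the mechanism $h_S$ of (1), where $S$ ranges over $\mathcal N$ candidates:

- In (a), $S$ contains one node from each of $d$ groups other than group 1, and $s-d$ nodes of group 1 other than $j$.
- In (b), $S$ consists of the first nodes of $d$ groups other than group 1.

Assumption 3.1 holds with $\Lambda=1+\pi s\chi$. Assumption 3.4 holds with
$$\tau^2=\mathbb E\min_{\theta\in[0,2\pi]}\operatorname{Var}\big(\sin(2\pi\Phi(Z_1\xi_1)+\theta)\mid Z_1\big).$$
This is positive, because $\Phi(z\xi_1)$ has support $[0,1]$ for every $z>0$.

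**Orthogonality.** Let $P_S$ be the joint law of $(Z,X)$. Define $P_0$ by replacing $h_S(X_S)$ with $\sin(2\pi V)$, where $V$ is an independent uniform variable on $[0,1]$. The likelihood ratio is
$$\ell_S=\frac{q_{Z_1}(X_j-h_S(X_S))}{\bar q_{Z_1}(X_j)},\qquad\bar q_z(y)=\mathbb E\,q_z(y-\sin2\pi V).$$

For distinct candidates $S,S'$, choose $k\in S\setminus S'$. In both settings, under $P_0$ the variable $\Phi(X_k)$ is uniform and independent of $(Z_1,X_j,X_{(S\cup S')\setminus\{k\}})$. Integrating it out turns $\ell_S$ into $1$ and leaves $\ell_{S'}$ unchanged. The functions $\ell_S-1$ are therefore orthogonal in $L^2(P_0)$. Moreover,
$$\mathbb E_0\ell_S^2=\mathbb E\int\frac{\mathbb E_V\,q_{Z_1}(y-\sin2\pi V)^2}{\bar q_{Z_1}(y)}\,dy\le\mathbb E\int\sup_{|x|\le1}q_{Z_1}(y-x)\,dy\le1+\chi.$$
The last step uses unimodality. The supremum is bounded by the two translated sides of $q_z$, separated by a flat piece of width $2$ and height $\|q\|_\infty/z$.

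**Counting queries.** By Bessel's inequality, every query $\psi$ satisfies
$$\sum_S(\mathbb E_S\psi-\mathbb E_0\psi)^2\le\chi.$$
The answer $\mathbb E_0\psi$ is thus valid for all but at most $\chi/\eta^2$ candidates. Let the oracle give this answer whenever it is valid.

Fix the algorithm's random seed and consider the run in which every answer is $\mathbb E_0\psi$. All but at most $Q\chi/\eta^2$ candidates produce this same run, and its output is correct for at most one of them. The success probability, averaged over candidates, is at most $(1+Q\chi/\eta^2)/\mathcal N$. This must be at least $1/2$. ∎

### A.4.3 Proof of Corollary A.1

Let $\psi(x)=\min(|x|,1)$ and $\phi(z)=\mathbb E\psi(z\xi_1)$. The function $\phi$ is strictly increasing. For $j\ne v$, the expectation $\mathbb E[\psi(\varepsilon_j)\psi(\varepsilon_v)]$ takes one value when $C_j=C_v$ and another when $C_j\ne C_v$. The first exceeds the second by
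$$\mathbb E\operatorname{Var}(\phi(Z_0Z_1)\mid Z_0)>0.$$

When $j$ is accepted, compute $\mathbb P_n[\psi(\hat\varepsilon_j)\psi(\hat\varepsilon_v)]$ for one representative $v$ of each group found so far. Include these averages in the union bound. By (8), their errors are at most $\nu+2\sqrt{6\nu}$. For sufficiently small $\nu$, thresholding at the midpoint of the two values assigns $j$ to its correct group, or correctly starts a new group. Thus the solved nodes are always partitioned correctly.

The label of an unsolved node was used only to choose $W$. We now run a search for every set $W$ of at most $d+1$ groups found so far. In Step 3 of Appendix A.3.3, take the set $W$ used there and remove the groups not yet found. These contain no solved node, and hence no ancestor of $j$. If $C_j$ is one of them, add it to $O$ in the analysis only. It has no anchors, so $(T,O)$ remains anchored and the argument is unchanged.

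There are at most $p(L+1)^{d+1}$ searches, which gives the stated time. ∎
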